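# A Short Proof of Quasi-Bayes Contraction in Latent Variable Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kankanala (2023) proved that quasi-Bayes posteriors built from characteristic function restrictions contract around a latent distribution. We give a short, elementary proof of that paper's general contraction theorem and of its Wasserstein rates for measurement error, repeated measurement and multi-factor models. As in the original, the rates concern a scalar latent variable with stretched exponential tails and a Dirichlet process Gaussian mixture prior. They require bounds on the relevant characteristic functions and on the growth of the frequency cutoff. The proof uses no empirical process theory, Gaussian concentration or small ball estimate for the Dirichlet distribution, and it drops two of the three conditions on the scale prior.

## 1 Introduction

The distribution of an economic unobservable is often identified by an equation linking its characteristic function to moments of the data. Kankanala (2023) turns such an equation into a posterior. A prior on distributions is reweighted by $\exp(-n\ell_n^2/2)$, where $\ell_n$ is the $L^2$ norm of the sample equation over frequencies up to a cutoff $T_n$.

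The main result of that paper has two stages. Its Theorem 1 shows, under high-level assumptions, that $\ell_n$ is small under the posterior. Its Theorem 2 verifies those assumptions for scalar measurement error and obtains the Wasserstein rate $\max\{T_n^{-1},(\log n)^{-1/\zeta}\}$. There the prior is a Dirichlet process Gaussian mixture, the latent variable has stretched exponential tails, $T_n=o(n^{1/5})$, and the error characteristic function decays no faster than $e^{-B|t|^\zeta}$. Its Theorems 5 and 7 are the counterparts for repeated measurements and multi-factor models. Nearly all the work is in the second stage, which draws on eight auxiliary lemmas.

We prove all four theorems under hypotheses no stronger than the original ones. The first stage is a classical ratio bound, reduced here to a few lines. The second stage takes two lemmas for measurement error and one more for the other two models. Four changes produce the saving.

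1. **One preliminary rate serves every model.** The final rates are logarithmic, so it suffices to show that $\ell_n=O(n^{-3/10})$ under the posterior.
2. **Sampling error is a variance calculation.** This replaces bracketing entropy and Talagrand's inequality.
3. **Prior mass is read off the stick-breaking construction.** We place the first few sticks and atoms near prescribed values. The atoms need not be separated, and no partition or Dirichlet small ball lemma is needed.
4. **The inversion is one-sided.** We bound the total variation distance between smoothed distributions using the tails of the true distribution alone. Markov's inequality then gives enough control of the mixing distribution, and the fit itself bounds the mixture scale. This removes high moments, Gaussian concentration and the tail conditions on the scale prior.

We do not treat the $L^2$ and $L^\infty$ density rates that Kankanala (2023) derives under additional smoothness.

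Section 2 describes the models and the prior. Section 3 states the general theorem, and Section 4 states the Wasserstein rates. Section 5 offers closing comments. All proofs are in the Appendix.

### 1.1 Related Literature

The closest work is Kankanala (2023), which extends the parametric method of Chernozhukov and Hong (2003). Our numbering, statements and comparisons refer to the version whose Section 5 is titled "Main Results". A revision dated December 2026 states Theorem 1 with an exponential bound, which our Theorem 1 includes. That revision also rewrites the restrictions in Examples 2 and 3 below without denominators. We keep the earlier restrictions.

Bounding a posterior normalizer by the prior mass of a neighborhood goes back to Schwartz (1965) and Ghosal, Ghosh and van der Vaart (2000). Chérief-Abdellatif and Alquier (2020) show that prior mass alone gives contraction for a minimum distance criterion. Kankanala's proof of Theorem 1 uses the same ratio bound, and we claim no new idea at that stage. For the passage to a stronger metric through a modulus of continuity, see Knapik and Salomond (2018).

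Several ingredients of the second stage are also borrowed. Moment matching comes from Ghosal and van der Vaart (2001), and appears in Fourier form in Gao and van der Vaart (2016). Fixing finitely many terms in the construction of Sethuraman (1994) is a standard way to prove full support, which we use quantitatively. Band-limited smoothing and interpolation between $L^1$ and $L^2$ follow Nguyen (2013), and we combine them with the identity of Scheffé (1947). Rousseau and Scricciolo (2024) give inversion inequalities for ordinary smooth errors. The integration of logarithmic derivatives in Lemma 3 is from Kankanala (2023).

### 1.2 Notation

We write $Pg=\int g\,dP$, and $\varphi_F$ for the characteristic function of $F$. The sample mean is $\mathbb E_n$, and $\widehat\varphi_Z(t)=\mathbb E_n[e^{\mathbf it^\top Z}]$. The $L^2$ norm on the cube $\mathbb B(T)=\{t:\|t\|_\infty\le T\}$ is $\|\cdot\|_{\mathbb B(T)}$, with the dimension given by the argument of the function. The first-order Wasserstein distance is $\mathbf W_1$.

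Positive constants $c,C$ may depend on the model and the prior, but not on $n$, and may change between occurrences. Inequalities are asserted for large $n$. We abbreviate "with probability approaching one" to wpa1.

## 2 Models and Procedures

### 2.1 Framework

Let $\mathbb P_Y$ be the law of the observables and $\mathbb P_{n,Y}$ the empirical law of the data $\mathcal D_n$. The latent variable $X\sim F_X$ satisfies $\mathcal G(\mathbb P_Y,\varphi_X)=0$ for a known function-valued map $\mathcal G$. Given deterministic cutoffs $T_n\to\infty$ and a prior $\nu_n$, define

$$
\ell_n(F)=\|\mathcal G(\mathbb P_{n,Y},\varphi_F)\|_{\mathbb B(T_n)}\in[0,\infty],
\qquad
\nu_n(A\mid\mathcal D_n)=\frac{\int_Ae^{-n\ell_n^2/2}\,d\nu_n}{\int e^{-n\ell_n^2/2}\,d\nu_n}.
\tag{1}
$$

In the following examples $X$ is real valued.

**Example 1 (Measurement Error).** Let $W=X+U$, with $U$ independent of $X$. We observe $n$ i.i.d. copies of $W$ and $n$ i.i.d. copies of $U$. The two samples may be arbitrarily dependent. The sample restriction is

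$$
\mathcal G(\mathbb P_{n,Y},\varphi_F)=\widehat\varphi_W-\varphi_F\,\widehat\varphi_U.
$$

**Example 2 (Repeated Measurements).** We observe $n$ i.i.d. copies of a square integrable pair $(Y_1,Y_2)=(X+U_1,X+U_2)$. Here $\mathbb E[U_1\mid X,U_2]=0$ and $U_2$ is independent of $X$. Following Li and Vuong (1998), set

$$
\mathcal G(\mathbb P_{n,Y},\varphi_F)(t)=\widehat\varphi_{Y_2}(t)(\log\varphi_F)'(t)-\mathbb E_n[\mathbf iY_1e^{\mathbf itY_2}].
$$

The population version vanishes at $F_X$ because $\mathbb E[\mathbf iY_1e^{\mathbf itY_2}]=\varphi_X'(t)\varphi_{U_2}(t)$.

**Example 3 (Multi-Factor Models).** We observe $n$ i.i.d. copies of a square integrable vector $\mathbf Y=\sum_{j=1}^JA_jX_j\in\mathbb R^q$. The factors are independent and centered, the loadings $A_j$ are known, and the target is $X=X_k$.

Let $\mathrm v(M)$ list the upper triangular entries of a symmetric matrix $M$. The matrix $\mathbf Q$ with columns $\mathrm v(A_jA_j^\top)$ is assumed to have full column rank. Let $\mathcal Q(M)$ be the $k$th entry of $(\mathbf Q^\top\mathbf Q)^{-1}\mathbf Q^\top\mathrm v(M)$. Then $\mathcal Q$ is linear and

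$$
\mathcal Q(A_jA_j^\top)=\mathbf 1\{j=k\}.
\tag{2}
$$

Following Bonhomme and Robin (2010), set

$$
\mathcal G(\mathbb P_{n,Y},\varphi_F)(t)
=\mathcal Q\big(\widehat\varphi_{\mathbf Y}\nabla\nabla^\top\widehat\varphi_{\mathbf Y}-\nabla\widehat\varphi_{\mathbf Y}\nabla\widehat\varphi_{\mathbf Y}^\top\big)(t)
-\widehat\varphi_{\mathbf Y}^2(t)(\log\varphi_F)''(A_k^\top t).
$$

To see that the population version vanishes at $F_X$, apply $\mathcal Q$ to the Hessian of $\log\varphi_{\mathbf Y}(t)=\sum_j\log\varphi_{X_j}(A_j^\top t)$.

In Examples 2 and 3, $(\log\varphi_F)'$ means $\varphi_F'/\varphi_F$, and integrals exclude the zeros of $\varphi_F$. Under the prior below, $\varphi_F$ is almost surely analytic, so its zeros form a null set.

### 2.2 Classes of Priors

Fix $\beta>0$ and a distribution $\alpha$ on $\mathbb R$. The Dirichlet process $\mathrm{DP}_\alpha$ is the law of

$$
P=\sum_{j\ge1}V_j\prod_{i<j}(1-V_i)\,\delta_{\mu_j},
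\tag{3}
$$

where $V_j\sim\mathrm{Beta}(1,\beta)$ and $\mu_j\sim\alpha$ are all independent. In particular, the prior mean of $P$ is $\alpha$.

The Gaussian mixture prior $\nu=\mathrm{DP}_\alpha\otimes G$ draws $\sigma^2\sim G$ independently of $P$ and returns the convolution $F=P\star\mathcal N(0,\sigma^2)$. Thus $\varphi_F(t)=\varphi_P(t)e^{-\sigma^2t^2/2}$. We regard $\nu$ and its posterior as measures on pairs $(P,\sigma)$ when convenient. The results of Section 3 apply unchanged to this parametrization.

## 3 Theory

### 3.1 Assumptions

Let $\epsilon_n\to0$ with $n\epsilon_n^2\to\infty$. The next three assumptions are those of Kankanala (2023), with $D$ a fixed constant. The prior may depend on the data, in which case bounds on its mass are required wpa1.

**Assumption 1 (Sampling Uncertainty).** There are sets $\mathcal S_n$ such that, wpa1,

$$
\sup_{F\in\mathcal S_n}\|\mathcal G(\mathbb P_{n,Y},\varphi_F)-\mathcal G(\mathbb P_Y,\varphi_F)\|_{\mathbb B(T_n)}\le D\epsilon_n.
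$$

**Assumption 2 (Weak Bias).** There are distributions $F_n$ with $\|\mathcal G(\mathbb P_Y,\varphi_{F_n})\|_{\mathbb B(T_n)}\le D\epsilon_n$.

**Assumption 3 (Local Concentration).** There are sets $\mathcal R_n\supseteq\mathcal S_n$, a constant $C'>0$ and positive numbers $B_n$ with $n\epsilon_n^2=o(B_n)$ such that

(i) $\nu_n\big(F\in\mathcal R_n:\|\mathcal G(\mathbb P_Y,\varphi_F)-\mathcal G(\mathbb P_Y,\varphi_{F_n})\|_{\mathbb B(T_n)}\le D\epsilon_n\big)\ge ce^{-C'n\epsilon_n^2}$;

(ii) $\nu_n(\mathcal R_n\setminus\mathcal S_n)\le Ce^{-B_n}$.

These assumptions enter only through one consequence: for some constant $K>0$,

$$
\nu_n(\ell_n\le K\epsilon_n)\ge e^{-Kn\epsilon_n^2}\qquad\text{wpa1}.
\tag{4}
$$

In the examples it is quicker to check (4) directly.

### 3.2 Contraction

**Theorem 1 (Weak Contraction).** *Assumptions 1–3 imply (4). Suppose (4) holds, and put $K_0=K+K^2/2$. Then wpa1, for every $L\ge2\sqrt{K_0}$,*

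$$
\nu_n\big(F:\|\mathcal G(\mathbb P_{n,Y},\varphi_F)-\mathcal G(\mathbb P_Y,\varphi_X)\|_{\mathbb B(T_n)}>L\epsilon_n\mid\mathcal D_n\big)\le e^{-L^2n\epsilon_n^2/4}.
$$

For a loss $d\ge0$ and sets $\mathcal H_n$, define the modulus

$$
\omega_n=\sup\{d(F,F_X):F\in\mathcal H_n,\ \ell_n(F)\le L\epsilon_n\}.
$$

**Corollary 1 (Contraction).** *Assume (4) and fix $L\ge2\sqrt{K_0}$. Suppose that $\nu_n(F\notin\mathcal H_n,\ \ell_n(F)\le L\epsilon_n)\le Ce^{-D'n\epsilon_n^2}$ wpa1, for some $D'>K_0$. Then*

$$
\nu_n\big(d(F,F_X)>\omega_n\mid\mathcal D_n\big)\xrightarrow{\mathbb P}0.
$$

## 4 Main Results

From now on the prior is $\nu=\mathrm{DP}_\alpha\otimes G$.

**Assumption 4 (Dirichlet Prior).** The base measure $\alpha$ is a finite mixture of nondegenerate normal distributions.

**Assumption 5 (Scale Prior).** For some $\kappa\in(0,1]$, we have $G(\sigma^2\le u)\ge c\exp(-Cu^{-\kappa})$ for all $0<u\le1$.

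**Assumption 6 (Tails).** For some $\chi>0$, we have $\mathbb P(|X|>z)\le C\exp(-cz^\chi)$ for all $z>0$.

**Remark 1 (On the Scale Prior).** Assumptions 4 and 6 are unchanged from Kankanala (2023). In dimension one, Assumption 5(ii) of that paper reads

$$
G\big(t\le\sigma^{-2}\le(1+\delta)t\big)\ge c\,t^{v_1}\delta^{v_2}e^{-Ct^\kappa},\qquad v_1,v_2\ge0.
$$

Taking $\delta=1/2$ and $t=1/u\ge1$ gives our Assumption 5. Parts (i) and (iii) there bound the tails of $\sigma^{-2}$ and $\sigma^2$ from above, and we use neither. For instance, an untruncated inverse gamma prior on $\sigma$ is admissible here, with $\kappa=1/2$.

### 4.1 Measurement Error

**Theorem 2 (Wasserstein Contraction).** *In Example 1, let Assumptions 4–6 hold with $\kappa\le1/2$. Suppose there are $b,B,\zeta>0$ with $\inf_{\mathbb B(T)}|\varphi_U|\ge be^{-BT^\zeta}$ for all $T>0$. If $T_n=O(n^{1/5})$, then for some constant $D$,*

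$$
\nu\Big(\mathbf W_1(F,F_X)>D\max\{T_n^{-1},(\log n)^{-1/\zeta}\}\ \Big|\ \mathcal D_n\Big)\xrightarrow{\mathbb P}0.
$$

This contains Theorem 2 of Kankanala (2023), and also admits the endpoint $T_n\asymp n^{1/5}$.

### 4.2 Repeated Measurements

**Theorem 3 (Wasserstein Contraction).** *In Example 2, let Assumptions 4–6 hold. Suppose there are $b,B,p>0$ such that, for all $T>0$,*

$$
\inf_{\mathbb B(T)}|\varphi_{Y_2}|\ge be^{-BT^2},\qquad \sup_{\mathbb B(T)}|(\log\varphi_X)'|\le C(1+T)^p.
$$

*If $T_n=O(\sqrt{\log n})$, then for some constant $D$,*

$$
\nu\Big(\mathbf W_1(F,F_X)>D\max\{T_n^{-1},(\log n)^{-1/2}\}\ \Big|\ \mathcal D_n\Big)\xrightarrow{\mathbb P}0.
$$

This contains Theorem 5 of Kankanala (2023).

### 4.3 Multi-Factor Models

The criterion in Example 3 is invariant under translations of $F$, so posterior draws are centered. Let $\overline F$ denote $F$ shifted to have mean zero.

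**Theorem 4 (Wasserstein Contraction).** *In Example 3, let Assumptions 4–6 hold with $X=X_k$. Suppose there are $b,B,p>0$ such that, for all $T>0$,*

$$
\inf_{\mathbb B(T)}|\varphi_{\mathbf Y}|\ge be^{-BT^2},\qquad \sup_{\mathbb B(T)}|(\log\varphi_X)''|\le C(1+T)^p.
$$

*If $T_n=O(\sqrt{\log n})$, then for some constant $D$,*

$$
\nu\Big(\mathbf W_1(\overline F,F_X)>D\max\{T_n^{-1},(\log n)^{-1/2}\}\ \Big|\ \mathcal D_n\Big)\xrightarrow{\mathbb P}0.
$$

This contains Theorem 7 of Kankanala (2023).

**Remark 2 (On Moments).** The criterion contains sample second moments of $\mathbf Y$, so a variance calculation might appear to need fourth moments of $\mathbf Y$. It does not, because the squares of the nuisance factors cancel by (2).

## 5 Conclusion

The Wasserstein rates above rest on two estimates. The prior gives mass at least $\exp(-Cn^{2/5})$ to distributions that fit the sample restrictions within $O(n^{-3/10})$. Outside a set of much smaller prior mass, a fit of nearly that accuracy to $\varphi_X$ on $[-R,R]$ gives Wasserstein error $O(R^{-1}+n^{-0.01})$. Neither estimate depends much on the model, whose role is to determine how large $R$ can be.

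## 6 Appendix: Proofs

Besides Plancherel's identity and elementary inequalities, we use two textbook facts.

- *Carathéodory's theorem.* The mean of a probability measure on a compact subset of $\mathbb R^m$ is a convex combination of at most $m+1$ points of that subset.
- *Kantorovich–Rubinstein duality* (Villani, 2009). For distributions with finite means, $\mathbf W_1(F,F')$ is the supremum of $(F-F')h$ over 1-Lipschitz $h$ with $h(0)=0$.

We also record that, for i.i.d. copies of $(S,Z)\in\mathbb R\times\mathbb R^q$, integrating the variance of a sample mean over $t$ gives

$$
\mathbb E\big\|(\mathbb E_n-\mathbb E)[Se^{\mathbf it^\top Z}]\big\|_{\mathbb B(T)}^2\le(2T)^q\,\mathbb E[S^2]/n.
\tag{5}
$$

**Lemma 1 (Prior Mass).** *Let Assumptions 4–6 hold. Fix $s\ge1$ and let $1\le T=O(n^{1/5})$. Then the set*

$$
\mathcal A_n(T,s)=\Big\{(P,\sigma):\ \sigma^2\le n^{-2/(5\kappa)},\ \ \max_{r=0,1,2}\ \sup_{\mathbb B(T)}\big|\varphi_P^{(r)}-\varphi_X^{(r)}\big|\le n^{-s}\Big\}
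$$

*has prior mass at least $\exp(-Cn^{2/5})$.*

*Proof.* Assumption 5 gives such a bound for the condition on $\sigma$, which is independent of $P$. The condition on $P$ asks that $|(P-F_X)g|\le n^{-s}$ for all $g(x)=x^re^{\mathbf itx}$ with $r\le2$ and $|t|\le T$. All bounds below are uniform in such $g$.

*(i) A discrete target.* Let $\Lambda=(C_1\log n)^{1/\chi}$, and let $\widetilde F$ be the law of $X\mathbf 1\{|X|\le\Lambda\}$. For a large constant $C_1$, Assumption 6 and Cauchy–Schwarz give

$$
|(F_X-\widetilde F)g|\le2\,\mathbb E\big[(1+X^2)\mathbf 1\{|X|>\Lambda\}\big]=o(n^{-s}).
$$

Put $m=\lceil e^2T\Lambda+(s+1)\log n\rceil$. Apply Carathéodory's theorem to the curve $(x,\dots,x^{m+1})$, $|x|\le\Lambda$. It gives a distribution $H=\sum_{j=1}^Np_j\delta_{x_j}$ with the same first $m+1$ moments as $\widetilde F$, where $N\le m+2$, $p_j>0$ and $|x_j|\le\Lambda$.

By Taylor's formula, $g$ differs on $[-\Lambda,\Lambda]$ from a polynomial of degree at most $m+1$ by no more than $\Lambda^2(T\Lambda)^m/m!\le\Lambda^2e^{-m}$. Hence $|(\widetilde F-H)g|\le2\Lambda^2e^{-m}=o(n^{-s})$.

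*(ii) Hitting the target.* Let $P_j$ be the measure (3) built from the variables with indices $j,j+1,\dots$. Let $v_j=p_j/(p_j+\dots+p_N)$, so that $v_N=1$. Set $H_{N+1}=P_{N+1}$, and define $H_N,\dots,H_1$ by the second of the recursions

$$
P_j=V_j\delta_{\mu_j}+(1-V_j)P_{j+1},\qquad H_j=v_j\delta_{x_j}+(1-v_j)H_{j+1}.
$$

Then $P_1=P$ and $H_1=H$. With $\eta=n^{-s-1}$, consider the event

$$
|V_j-v_j|\le\eta,\quad|\mu_j-x_j|\le\eta\quad(j\le N),\qquad\int x^2dP_{N+1}\le2\int x^2d\alpha.
\tag{6}
$$

Subtracting the recursions gives

$$
(P_j-H_j)g=V_j\big[g(\mu_j)-g(x_j)\big]+(V_j-v_j)\big[g(x_j)-H_{j+1}g\big]+(1-V_j)(P_{j+1}-H_{j+1})g.
$$

On (6), the first two terms have modulus at most $CT\Lambda^2\eta$. Since $N\le T(\log n)^C$ and $T^2=O(n^{2/5})$, iteration yields $|(P-H)g|\le CNT\Lambda^2\eta=o(n^{-s})$. So (6) implies the condition on $P$.

The $2N+1$ requirements in (6) are independent. An interval of length $\eta$ in $[0,1]$ has $\mathrm{Beta}(1,\beta)$ probability at least $\min\{\beta\eta,\eta^\beta\}$. Each requirement on $\mu_j$ has probability at least $c\eta e^{-C\Lambda^2}$ by Assumption 4. The last has probability at least $1/2$ by Markov's inequality. Therefore (6) has probability at least

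$$
\tfrac12\big(c\,\eta^{\beta+2}e^{-C\Lambda^2}\big)^N\ge\exp\big(-T(\log n)^C\big)\ge\exp(-n^{2/5}).\qquad\square
$$

**Lemma 2 (Inversion).** *Let Assumption 4 hold and let $\mathbb E[X^2]<\infty$. Write $\tau_a(P)=\int(|x|-a)_+\,dP$, and set*

$$
M=n^{0.21},\qquad\delta=n^{-0.28},\qquad\mathcal H_n=\{(P,\sigma):\tau_M(P)\le1/M\}.
$$

*(i) We have $\nu(\mathcal H_n^c)\le C\exp(-cn^{0.42})$.*

*(ii) Let $(P,\sigma)\in\mathcal H_n$, and let $F$ be $P\star\mathcal N(0,\sigma^2)$ or its centered version. If $R\ge1$ and $\|\varphi_F-\varphi_X\|_{\mathbb B(R)}\le\delta$, then*

$$
\mathbf W_1(F,F_X)\le C(R^{-1}+n^{-0.01}).
$$

*Proof.* (i) The prior mean of $P$ is $\alpha$, so Markov's inequality gives $\nu(\mathcal H_n^c)\le M\tau_M(\alpha)\le Ce^{-cM^2}$.

(ii) First, $\sigma\le C$, because

$$
\sqrt\pi/\sigma=\int e^{-\sigma^2t^2}dt\ge\|\varphi_F\|_{\mathbb B(1)}^2\ge\big(\|\varphi_X\|_{\mathbb B(1)}-\delta\big)^2\ge c.
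$$

Now $F$ is the law of $\mu-a+\sigma Z$, where $\mu\sim P$, $Z$ is standard normal, and $a$ is either zero or the mean of $P$. In both cases $(|a|-M)_+\le\tau_M(P)$. Using $(|x|-M)_+\le x^2/M$, we obtain

$$
\tau_{3M}(F)+\tau_{3M}(F_X)\le2\tau_M(P)+\frac{\sigma^2+\mathbb E[X^2]}{M}\le\frac CM.
\tag{7}
$$

Let $\xi$ be independent of $X$, with density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function vanishes outside $[-1,1]$. Let $f$ and $f_0$ be the densities obtained by convolving $F$ and $F_X$ with the law of $\xi/R$. By Plancherel's identity, $\|f-f_0\|_{L^2}\le\delta$. Both densities integrate to one, so Cauchy–Schwarz and Chebyshev's inequality with $A=\delta^{-2/5}$ give

$$
\tfrac12\|f-f_0\|_{L^1}=\int(f_0-f)_+\le\sqrt{2A}\,\delta+\mathbb P(|X+\xi/R|>A)\le C\delta^{4/5}.
\tag{8}
$$

Finally, let $h$ be 1-Lipschitz with $h(0)=0$, and clip its values to $[-3M,3M]$. The clipped function is 1-Lipschitz and differs from $h$ by at most $(|x|-3M)_+$. Consequently,

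$$
(F-F_X)h\le\tau_{3M}(F)+\tau_{3M}(F_X)+\frac{2\,\mathbb E|\xi|}{R}+3M\|f-f_0\|_{L^1}.
$$

Insert (7) and (8), note that $M\delta^{4/5}=n^{-0.014}$, and take the supremum over $h$. $\square$

The last lemma is needed only for Theorems 3 and 4.

**Lemma 3 (Logarithmic Derivatives).** *Let $r\in\{1,2\}$ and $\psi_F=(\log\varphi_F)^{(r)}$. Suppose $F$ and $F_X$ have finite second moments, and equal means if $r=2$. If $\varphi_X$ has no zero on $[-R,R]$, then*

$$
\|\varphi_F-\varphi_X\|_{\mathbb B(R)}\le\sqrt2\,R^r\|\psi_F-\psi_X\|_{\mathbb B(R)}.
$$

*Proof.* Assume the right side is finite. Let $I$ be the component of $\{t\in[-R,R]:\varphi_F(t)\ne0\}$ that contains zero. On $I$, put $u=\log\varphi_F-\log\varphi_X$, using continuous logarithms that vanish at zero. If $r=2$, we also have $u'(0)=0$. Integrating $r$ times gives

$$
|u|\le R^{r-1/2}\|\psi_F-\psi_X\|_{\mathbb B(R)}\quad\text{on }I.
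$$

Thus $\varphi_F=e^u\varphi_X$ is bounded away from zero on $I$, which forces $I=[-R,R]$. Both logarithms lie in the closed left half-plane, where the exponential is 1-Lipschitz. Hence $|\varphi_F-\varphi_X|\le|u|$, and the bound follows. $\square$

**Proof of Theorem 1.** Intersect the set in Assumption 3(i) with $\mathcal S_n$. The intersection has prior mass at least $ce^{-C'n\epsilon_n^2}-Ce^{-B_n}\ge e^{-(C'+1)n\epsilon_n^2}$. By the triangle inequality, $\ell_n\le3D\epsilon_n$ throughout it, wpa1. This is (4) with $K=\max\{3D,C'+1\}$.

On the event in (4), the denominator in (1) is at least $e^{-K_0n\epsilon_n^2}$. So for every measurable $A$,

$$
\nu_n(A\mid\mathcal D_n)\le e^{K_0n\epsilon_n^2}\int_Ae^{-n\ell_n^2/2}\,d\nu_n.
\tag{9}
$$

Since $\mathcal G(\mathbb P_Y,\varphi_X)=0$, the set in the theorem is $A=\{\ell_n>L\epsilon_n\}$. For this set the right side is at most $e^{(K_0-L^2/2)n\epsilon_n^2}\le e^{-L^2n\epsilon_n^2/4}$. $\square$

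**Proof of Corollary 1.** If $d(F,F_X)>\omega_n$, then either $\ell_n(F)>L\epsilon_n$, or $F\notin\mathcal H_n$ and $\ell_n(F)\le L\epsilon_n$. Theorem 1 covers the first set. By (9), the second has posterior mass at most $Ce^{-(D'-K_0)n\epsilon_n^2}$ wpa1. $\square$

In the remaining proofs, $T=T_n$ and

$$
\epsilon_n=n^{-3/10},\qquad n\epsilon_n^2=n^{2/5}.
$$

By Lemma 2(i), the sets $\mathcal H_n$ satisfy the prior bound in Corollary 1 for every $D'$. It therefore remains to verify (4) and to bound $\omega_n$.

**Proof of Theorem 2.**

*(i) Sampling error.* We have $\varphi_W=\varphi_X\varphi_U$ and $|\varphi_F|\le1$. So, simultaneously for all $F$,

$$
\Big|\ell_n(F)-\|\varphi_U(\varphi_F-\varphi_X)\|_{\mathbb B(T)}\Big|\le\|\widehat\varphi_W-\varphi_W\|_{\mathbb B(T)}+\|\widehat\varphi_U-\varphi_U\|_{\mathbb B(T)}.
$$

By (5), the right side is $O_{\mathbb P}(\sqrt{T/n})=O_{\mathbb P}(n^{-2/5})$. It is therefore at most $\epsilon_n$ wpa1, and we work on this event.

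*(ii) Prior mass.* On $\mathcal A_n(T,1)$ we have $\sigma^2\le n^{-4/5}$, because $\kappa\le1/2$. Hence

$$
\ell_n(F)\le\epsilon_n+\sqrt{2T}\,(n^{-1}+\sigma^2T^2/2)\le C\epsilon_n.
$$

Lemma 1 now gives (4).

*(iii) Modulus.* Let $R=\min\{T,(\log n/(100B))^{1/\zeta}\}$, so that $|\varphi_U|\ge bn^{-0.01}$ on $\mathbb B(R)$. If $\ell_n(F)\le L\epsilon_n$, then

$$
\|\varphi_F-\varphi_X\|_{\mathbb B(R)}\le b^{-1}n^{0.01}(L+1)\epsilon_n\le n^{-0.28}.
$$

By Lemma 2(ii), the modulus for $d=\mathbf W_1$ satisfies $\omega_n\le C(R^{-1}+n^{-0.01})\le C/R$. Corollary 1 completes the proof. $\square$

**Proof of Theorems 3 and 4.** For Theorem 3, set $r=q=1$, $Z=Y_2$, $w=1$ and $F^\circ=F$. For Theorem 4, set $r=2$, $Z=\mathbf Y$, $w=A_k$ and $F^\circ=\overline F$. In both cases $\psi_{F^\circ}=\psi_F$, and

$$
\mathcal G(\mathbb P_{n,Y},\varphi_F)(t)=\pm\big[\widehat\varphi_Z^{\,r}(t)\,\psi_F(w^\top t)-\widehat\Gamma(t)\big],
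$$

where $\widehat\Gamma$ does not depend on $F$. Its population counterpart is $\Gamma(t)=\varphi_Z^r(t)\psi_X(w^\top t)$. Independence also gives

$$
|\varphi_X(w^\top t)|\ge|\varphi_Z(t)|\ge be^{-B\|t\|_\infty^2}.
\tag{10}
$$

*(i) Sampling error.* Both $\widehat\varphi_Z^{\,r}$ and $\widehat\Gamma$ are fixed polynomials in finitely many sample means $\mathbb E_n[Se^{\mathbf it^\top Z}]$. Each $S$ is $1$, an observed coordinate or, in Theorem 4,

$$
\mathcal Q(\mathbf Y\mathbf Y^\top)=X_k^2+\sum_{i<j}\mathcal Q(A_iA_j^\top+A_jA_i^\top)X_iX_j,
$$

where we used (2). This last variable is also square integrable. Indeed, each $A_j$ is nonzero, and independent summands of a square integrable sum are square integrable. So every factor has finite variance, as does every product $X_iX_j$ with $i\ne j$. Assumption 6 gives $\mathbb E[X_k^4]<\infty$.

Each sample mean is bounded, uniformly in $t$, by $\mathbb E_n|S|=O_{\mathbb P}(1)$. Thus (5) implies

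$$
\|\widehat\varphi_Z^{\,r}-\varphi_Z^r\|_{\mathbb B(T)}+\|\widehat\Gamma-\Gamma\|_{\mathbb B(T)}=O_{\mathbb P}(T^{q/2}n^{-1/2}).
$$

The bound on $\psi_X$ then gives $\ell_n(F_X)=O_{\mathbb P}(T^{p+q/2}n^{-1/2})$, which is at most $\epsilon_n$ wpa1. Write $\Delta_F(t)=(\psi_F-\psi_X)(w^\top t)$. By the triangle inequality, wpa1 and for all $F$,

$$
\ell_n(F)\le\|\widehat\varphi_Z^{\,r}\Delta_F\|_{\mathbb B(T)}+\epsilon_n,\qquad
\|\widehat\varphi_Z^{\,r}\Delta_F\|_{\mathbb B(T)}\le\ell_n(F)+\epsilon_n.
\tag{11}
$$

We also need a crude uniform bound. Put $\gamma=1/(q+3)$, and cover $\mathbb B(T)$ by a grid of mesh at most $n^{-\gamma}$ with $O(T^qn^{q\gamma})$ points. By Chebyshev's inequality, $|\widehat\varphi_Z-\varphi_Z|$ exceeds $n^{-\gamma}$ somewhere on the grid with probability $O(T^qn^{(q+2)\gamma-1})=o(1)$. This function has Lipschitz constant at most $\mathbb E_n\|Z\|+\mathbb E\|Z\|=O_{\mathbb P}(1)$. Therefore

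$$
\sup_{\mathbb B(T)}|\widehat\varphi_Z-\varphi_Z|=O_{\mathbb P}(n^{-\gamma}).
\tag{12}
$$

*(ii) Prior mass.* The map $t\mapsto w^\top t$ sends $\mathbb B(T)$ onto $[-T',T']$, where $T'=\|w\|_1T$. By (10) and $T^2=O(\log n)$, we have $|\varphi_X|\ge n^{-s_0}$ on this interval, for some constant $s_0>0$.

Take $(P,\sigma)\in\mathcal A_n(T',3s_0+1)$. In terms of $(y_0,y_1,y_2)=(\varphi,\varphi',\varphi'')$, the quantity $\psi$ equals $y_1/y_0$ or $y_2/y_0-y_1^2/y_0^2$. On the segment joining the triples for $P$ and $F_X$, all coordinates are bounded and $|y_0|\ge n^{-s_0}/2$. The gradient of either expression is thus $O(n^{3s_0})$ there. It follows that $|\psi_P-\psi_X|\le C/n$ on $[-T',T']$.

On the same interval, the Gaussian factor contributes $|\psi_F-\psi_P|\le CT\sigma^2\le CTn^{-2/5}$, because $\kappa\le1$. By (11) and $|\widehat\varphi_Z|\le1$,

$$
\ell_n(F)\le CT^{1+q/2}n^{-2/5}+\epsilon_n\le2\epsilon_n.
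$$

Lemma 1 now gives (4).

*(iii) Modulus.* Let $\theta=\min\{\gamma/2,1/200\}$ and $R=\min\{T,\sqrt{\theta\log n/B}\}$. Then $|\varphi_Z|\ge bn^{-\theta}$ on $\mathbb B(R)$. By (12), $|\widehat\varphi_Z|^r\ge cn^{-0.01}$ there, wpa1. So if $\ell_n(F)\le L\epsilon_n$, then (11) gives $\|\Delta_F\|_{\mathbb B(R)}\le Cn^{-0.29}$.

Choose $i$ with $|w_i|=\|w\|_\infty$, and fix the other coordinates of $t$ in $[0,1/q]$. As $t_i$ runs over $[-R,R]$, the value $w^\top t$ covers $[-R',R']$, where $R'=|w_i|(R-1)\to\infty$. Integrating first in $t_i$ and then in the other coordinates shows that

$$
\|\psi_F-\psi_X\|_{\mathbb B(R')}\le C\|\Delta_F\|_{\mathbb B(R)}\le Cn^{-0.29}.
$$

By (10), $\varphi_X$ has no zeros. Prior draws have finite second moments almost surely, and when $r=2$ both $F^\circ$ and $F_X$ are centered. Lemma 3 therefore gives

$$
\|\varphi_{F^\circ}-\varphi_X\|_{\mathbb B(R')}\le CR^2n^{-0.29}\le n^{-0.28}.
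$$

By Lemma 2(ii), the modulus for the loss $d(F,F_X)=\mathbf W_1(F^\circ,F_X)$ satisfies $\omega_n\le C/R$ wpa1. Corollary 1 completes the proof. $\square$
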